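# A counting proof of Dietze's conjecture on state merging in probabilistic tree automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dietze conjectured that merging states of a tree automaton cannot raise the maximum likelihood of a corpus that the automaton accepts, provided that the automaton is bottom-up deterministic before and after the merge. Björklund proved this by rescaling the weights of the merged automaton with sums over possibly infinite tree languages. We give a short, self-contained proof that instead counts how often the corpus uses each transition. The two likelihoods are compared in one finite calculation, based on the inequality $x\le\exp(x-1)$. The calculation also identifies the merges that lose no likelihood. Two small examples show that neither determinism assumption can be dropped, which answers a question left open by Björklund.

*Keywords:* Tree automata, State merging, Maximum likelihood

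## 1. Introduction

A probabilistic tree automaton can be learnt from a corpus in two stages: one selects states and transitions, and then fits their weights to the data. Klein and Manning [10] refined the states of a treebank grammar by hand, and Petrov et al. [11] did so automatically through rounds of splitting and merging. Dietze and Nederhof [9] studied merging in the bottom-up deterministic case, where a merge can be evaluated from counts collected in the corpus.

Dietze [8, Conjecture 6.2.2] conjectured that a merge which preserves determinism never improves the best attainable likelihood of an accepted corpus. The only earlier proof that we know of is due to Björklund [2]. Starting from a weighting of the merged automaton, she sums, for each original state, the weights of all trees reaching that state. She derives a recurrence for these sums by induction on height and a passage to the limit, and uses them to rescale the weights. Four further lemmas establish the support, normalisation, tree weights and consistency of the rescaled automaton. This is a form of the renormalisation of weighted grammars [1,5,12].

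The proof below dispenses with renormalisation. We give the original automaton one fixed weighting, by relative frequencies in the corpus. We then read each weighting of the merged automaton as a prediction $e(\tau)$ of the number of times $c(\tau)$ that the corpus uses the original transition $\tau$. The ratio of the two likelihoods turns out to be
$$\prod_\tau\left(\frac{e(\tau)}{c(\tau)}\right)^{c(\tau)}\le\exp\Big(\sum_\tau e(\tau)-\sum_\tau c(\tau)\Big),$$
and determinism gives $\sum_\tau e(\tau)\le\sum_\tau c(\tau)$. All these sums and products are finite. The only lemma needed is that relative frequencies define a consistent automaton, which follows from a union bound.

Several ingredients are known. The consistency lemma goes back to Chaudhuri et al. [4], and the proof that we include is that of Chi and Geman [6]. The displayed estimate is the usual proof of Gibbs' inequality (see, e.g., [7] for the inequality). Cancellation between parents and children is standard and also occurs in [2, Lemma 3.8]. Bottou and Viegas [3, Section 5.3] combine it with the same elementary estimate to study halting probabilities. Our contribution is the choice of the predictions $e(\tau)$, which brings these tools to bear on merging. No result from the cited works is assumed.

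Section 2 fixes notation and Section 3 contains the proof. Section 4 shows that the theorem fails for nondeterministic automata, and Section 5 concludes.

## 2. Preliminaries

**Trees and automata.** Let $T_\Sigma$ be the set of finite trees over a finite ranked alphabet $\Sigma$, and let $Q$ be a finite set of states. A *transition* is a triple
$$\tau=(q_1\cdots q_k,\sigma,q),$$
where $\sigma\in\Sigma$ has rank $k\ge0$, the states $q_1,\dots,q_k$ are the *sources*, and the state $q$ is the *target*. Whenever a transition is called $\tau$, its components have these names. The empty sequence is written $\epsilon$.

A *weighted tree automaton* (wta) $M=(Q,\Sigma,\mathcal A,F,\delta)$ gives each state a final weight $F(q)$ and each transition a weight $\delta(\tau)$. The weights lie in $\mathcal A$, which is the Boolean semiring $\mathbb B$ or the probability semiring $\mathbb P=([0,\infty],+,\cdot,0,1)$. The *transitions of $M$* are those of nonzero weight. We call $M$ *(bottom-up) deterministic* if each of its transitions is determined by its sources and its symbol. A *run* on a tree assigns a state to every node. At each node it *uses* the transition formed by the states of the children, the symbol of the node, and the state of the node.

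**Final weights as transitions.** To treat all weights alike, we take a new state $\top$ and a new unary symbol $\#$, and regard $F(q)$ as the weight of the transition $(q,\#,\top)$. Every run receives an extra node above its root, with symbol $\#$ and state $\top$. From now on, states, transitions and runs include these additions. Determinism is unaffected.

The weight of a run is the product, over its nodes, of the weights of the transitions used. The value $[\![M]\!](t)$ is the sum of the weights of the runs on $t$. A run is *accepting* if its weight is nonzero. A deterministic wta has at most one accepting run on each tree.

**Definition 2.1** *(Probabilistic automata).* A wta $N$ over $\mathbb P$ is *normalised* if, for every state $q$ including $\top$, the weights of the transitions with target $q$ sum to $1$. (In the terms of [2], it is out- and end-probabilistic.) It is *consistent* if $\sum_{t\in T_\Sigma}[\![N]\!](t)=1$, and *probabilistic* if it is both normalised and consistent. ◊

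**Corpora.** A *corpus* is a mapping $\mathcal C\colon T_\Sigma\to\mathbb R_{\ge0}$ with finite, nonempty support $supp(\mathcal C)$. We write
$$|\mathcal C|=\sum_t\mathcal C(t)\qquad\text{and}\qquad \mathrm L(\mathcal C\mid[\![N]\!])=\prod_{t\in supp(\mathcal C)}[\![N]\!](t)^{\mathcal C(t)}$$
for its size and its *likelihood* under $N$. For a Boolean wta $M$, let $prob(M)$ be the set of probabilistic wta with the same states and alphabet, all of whose transitions are transitions of $M$. A member that maximises the likelihood of $\mathcal C$ is denoted by $mle_{\mathcal C}(M)$. This notation presupposes that every state is the target of some transition of $M$, since otherwise $prob(M)$ is empty.

## 3. Dietze's conjecture

We begin with the merge operation and the statement of the theorem.

**Definition 3.1.** Let $M$ be a Boolean wta and $\sim$ an equivalence relation on $Q$. Write $[q]$ for the class of $q$, with $\top$ in a class of its own, and put
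$$[\tau]=([q_1]\cdots[q_k],\sigma,[q]).$$
The Boolean wta $M^\sim$ has the classes as its states, and its transitions are the images $[\tau]$ of the transitions of $M$. In particular, a class is final if it contains a final state. ◊

**Theorem 3.1** *(Björklund [2, Theorem 3.1], conjectured in [8]).* Let $M=(Q,\Sigma,\mathbb B,F,\delta)$ be a wta, $\sim$ an equivalence relation on $Q$, and $\mathcal C$ a corpus with $supp(\mathcal C)\subseteq supp([\![M]\!])$. If $M$ and $M^\sim$ are deterministic, then
$$\mathrm L(\mathcal C\mid[\![mle_{\mathcal C}(M)]\!])\ \ge\ \mathrm L(\mathcal C\mid[\![mle_{\mathcal C}(M^\sim)]\!]).$$

One cannot simply copy weights from $M^\sim$ to $M$, because a merged transition may have several preimages with the same target. We shall instead divide each merged transition among its preimages. To do so, we choose every source independently within its class, in proportion to how often the corpus visits it. As $M$ is deterministic, each such choice selects at most one preimage.

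**Definition 3.2** *(Counts and shares).* For $t\in supp(\mathcal C)$, let $r_t$ be the accepting run of $M$ on $t$. The *count* of a transition is
$$c(\tau)=\sum_{t\in supp(\mathcal C)}\mathcal C(t)\cdot(\text{number of nodes at which $r_t$ uses $\tau$}).$$
The count $c(q)$ of a state is the total count of the transitions with target $q$, and the count $c(P)$ of a class is the total count of its states. The *share* of $q$ is $\lambda(q)=c(q)/c([q])$, taken to be $0$ if $c(q)=0$. Let $\Delta$ be the set of transitions with positive count. ◊

Every state occurring in $\Delta$ labels a node of some $r_t$, so its count and share are positive. Moreover, every real-valued function $\varphi$ on these states satisfies
$$\sum_{\tau\in\Delta}c(\tau)\Big(\varphi(q)-\sum_{i=1}^k\varphi(q_i)\Big)=|\mathcal C|\cdot\varphi(\top).\tag{1}$$
Indeed, each node of $r_t$ except the top one is a child of exactly one node, so the bracket summed over the nodes of $r_t$ equals $\varphi(\top)$.

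**Definition 3.3** *(The automaton $N$).* The wta $N$ over $\mathbb P$ has the states of $M$. If $c(q)>0$, it gives each transition $\tau$ with target $q$ the weight $c(\tau)/c(q)$. If $c(q)=0$, it gives weight $1$ to one transition of $M$ with target $q$, and weight $0$ to all others with that target. ◊

The following example illustrates the calculation to come.

**Example 3.2.** Let $M$ have the final state $p$ and the transitions $(\epsilon,x,p_x)$ and $(p_xp_y,f,p)$ for $x,y\in\{a,b\}$. Let $\mathcal C$ consist of $f[a,a]$ and $f[b,b]$, each with weight $1$. Then $N$ gives both trees probability $1/2$, so the likelihood is $1/4$.

Merge $p_a$ with $p_b$ and give both leaf transitions weight $1/2$. The likelihood is now $1/16$. The corpus uses the merged $f$-transition twice, and $\lambda(p_a)=\lambda(p_b)=1/2$, so each preimage is predicted to be used $2\cdot\frac12\cdot\frac12=\frac12$ times. The two preimages in $\Delta$ are in fact used once each. Their ratios of predicted to actual count multiply to $1/4$, which is the ratio of the likelihoods. ◊

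**Lemma 3.3** *(cf. [4,6]).* The automaton $N$ belongs to $prob(M)$.

**Proof.** By construction, $N$ is normalised and has only transitions of $M$. For consistency, grow a random run downwards from a state: at each node, independently draw a transition into the state of that node according to the weights of $N$, and create children labelled with its sources. Let $u(q)$ be the probability that the result is infinite when we start from $q$. Starting from $\top$, each finite run is produced with probability equal to its weight, so $\sum_t[\![N]\!](t)=1-u(\top)$.

In an infinite result, some child of the root has an infinite subtree. For $c(q)>0$, the union bound therefore gives
$$c(q)\,u(q)\le\sum_{\tau\in\Delta\text{ with target }q}c(\tau)\sum_{i=1}^ku(q_i).$$
Summing over $q$ shows that the left-hand side of (1) is at most $0$ for $\varphi=u$. Hence $u(\top)=0$. □

**Proof of Theorem 3.1.** Take any $N^\sim\in prob(M^\sim)$, with transition weights $\gamma$. For $\tau\in\Delta$, define the *predicted count*
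$$e(\tau)=c([q])\cdot\gamma([\tau])\cdot\lambda(q_1)\cdots\lambda(q_k).$$

Consider a transition $\rho=(P_1\cdots P_k,\sigma,P)$ of $M^\sim$. Since $M$ is deterministic, the preimages of $\rho$ in $\Delta$ have distinct source sequences in $P_1\times\dots\times P_k$. Thus
$$\sum_{\tau\in\Delta,\ [\tau]=\rho}e(\tau)\ \le\ c(P)\,\gamma(\rho)\prod_{i=1}^k\sum_{p\in P_i}\lambda(p)\ \le\ c(P)\,\gamma(\rho).$$
As $N^\sim$ is normalised, summing over $\rho$ gives
$$\sum_{\tau\in\Delta}e(\tau)\ \le\ \sum_Pc(P)\ =\ \sum_{\tau\in\Delta}c(\tau).\tag{2}$$

Since $M^\sim$ is deterministic, its only accepting run on $t\in supp(\mathcal C)$ is the image of $r_t$. Collecting equal factors in the two likelihoods, we obtain
$$\mathrm L(\mathcal C\mid[\![N^\sim]\!])=\prod_{\tau\in\Delta}\gamma([\tau])^{c(\tau)}\qquad\text{and}\qquad\mathrm L(\mathcal C\mid[\![N]\!])=\prod_{\tau\in\Delta}\left(\frac{c(\tau)}{c(q)}\right)^{c(\tau)}>0.$$
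Therefore
$$
\begin{aligned}
\frac{\mathrm L(\mathcal C\mid[\![N^\sim]\!])}{\mathrm L(\mathcal C\mid[\![N]\!])}
&=\prod_{\tau\in\Delta}\left(\frac{c([q])\,\gamma([\tau])\,\lambda(q)}{c(\tau)}\right)^{c(\tau)}
&&\text{since } c(q)=c([q])\,\lambda(q)\\
&=\prod_{\tau\in\Delta}\left(\frac{e(\tau)}{c(\tau)}\right)^{c(\tau)}
&&\text{by (1) for }\varphi=\ln\lambda,\text{ as }\lambda(\top)=1\\
&\le\prod_{\tau\in\Delta}\exp\big(e(\tau)-c(\tau)\big)
&&\text{since } x\le\exp(x-1)\\
&\le1&&\text{by (2).}
\end{aligned}\tag{3}
$$
So no member of $prob(M^\sim)$ gives $\mathcal C$ a greater likelihood than $N$ does, and $N\in prob(M)$ by Lemma 3.3. □

The calculation also confirms that the two maxima are attained. When $\sim$ is the identity relation, (3) says that $N$ is a maximum-likelihood estimate for $M$. The same argument applies to $M^\sim$, whose counts are $c(\rho)=\sum_{[\tau]=\rho}c(\tau)$. We can thus read off the case of equality.

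**Corollary 3.4.** Equality holds in Theorem 3.1 if and only if
$$c(\tau)=c([\tau])\cdot\lambda(q_1)\cdots\lambda(q_k)\qquad\text{for every }\tau\in\Delta.$$

**Proof.** Let $N^\sim$ be obtained from $M^\sim$ by Definition 3.3. Then $\gamma([\tau])=c([\tau])/c([q])$, so the condition says that $e=c$ on $\Delta$. If it holds, the second line of (3) equals $1$. If it fails, the first inequality in (3) is strict, since $x<\exp(x-1)$ for $x\ne1$. □

## 4. Limitations

Our argument compares likelihoods of the whole corpus, which is what the theorem asserts. It does not reproduce the tree-by-tree comparison used as an intermediate step in [2, Property (P1)].

As for the hypotheses, it is known that $M$ must accept the corpus [2, Example 4.1]. Björklund also shows that her construction breaks down without determinism, and leaves open whether the theorem itself does. Our proof uses the determinism of $M^\sim$ to write the likelihood under $N^\sim$ as a product of transition weights. The first example shows that this assumption cannot be dropped.

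**Example 4.1.** Let $M$ have the states $p,q,s$, of which $q$ and $s$ are final, and the transitions
$$(\epsilon,a,q),\qquad(q,h,q),\qquad(\epsilon,b,p),\qquad(p,h,s).$$
Let $\mathcal C$ consist of $h[a]$ with weight $1$. The automaton $M$ is deterministic and accepts this tree. If a member of $prob(M)$ gives $(\epsilon,a,q)$ the weight $x$, then the likelihood is at most $x(1-x)\le1/4$.

Now merge $p$ and $q$ into a state $P$, which makes $M^\sim$ nondeterministic. Give weight $1$ to $(\epsilon,a,P)$ and $(P,h,\{s\})$, give $\{s\}$ the final weight $1$, and set all other weights to $0$. The result lies in $prob(M^\sim)$ and has likelihood $1$. ◊

The determinism of $M$, on which (2) rests, cannot be dropped either.

**Example 4.2.** Let $M$ have the states $p_1,p_2,p_3,q$, of which only $q$ is final. For $i,j\in\{1,2,3\}$ with $j\ne i$, it has the transitions
$$(\epsilon,a_j,p_i)\qquad\text{and}\qquad(p_ip_i,f,q).$$
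This nondeterministic automaton accepts exactly the nine trees $f[a_j,a_l]$ with $j,l\in\{1,2,3\}$. Let $\mathcal C$ give each of them weight $1$. Merging $p_1,p_2,p_3$ yields a deterministic automaton $M^\sim$, which attains the likelihood $9^{-9}$ when each leaf transition has weight $1/3$.

In a member of $prob(M)$, let $\alpha_i$ be the weight of $(p_ip_i,f,q)$, and let $x_i$ and $1-x_i$ be the weights of the two transitions with target $p_i$. The three trees $f[a_j,a_j]$ have total probability
$$\sum_{i=1}^3\alpha_i\big(x_i^2+(1-x_i)^2\big)\ge\frac12.$$
The nine probabilities thus sum to $1$ but are not all equal. By the inequality of arithmetic and geometric means, their product is strictly less than $9^{-9}$. This applies in particular to $mle_{\mathcal C}(M)$, which exists because the parameters $\alpha_i,x_i$ range over a compact set. ◊

## 5. Conclusion

Dietze's conjecture follows from the transition counts of the corpus, the cancellation identity (1), and the inequality $x\le\exp(x-1)$. A merge that preserves determinism loses nothing precisely when, in the corpus, the original sources of each merged transition are independent and distributed according to their shares. If either automaton is allowed to be nondeterministic, merging can strictly increase the maximum likelihood.
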